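\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\eqdef}{\triangleq}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\title{Uniform Convergence of Revenues\\ over All Selling Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the class of all truthful mechanisms for selling $d$ goods to one buyer, with arbitrary lotteries and menus of unbounded size, and determine exactly when its empirical revenues converge uniformly to the true revenues. This happens almost surely if the valuation has a finite mean and the nonatomic part of its distribution vanishes on every set where two norms differ by one. Otherwise it almost never happens. We also characterize convergence in probability.

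Given a bound on the $k$th moment and on the density along rays, we show that the sample complexity of estimating all revenues within $\eps$ is $(1/\eps)^{\max\{2,\;d,\;\frac{d+1}{2}\cdot\frac{k}{k-1}\}}$, up to logarithmic factors in borderline cases. The empirical revenues attain this bound, and no estimator improves on it.

For independent goods a different estimator is exponentially better. Under moment and smoothness conditions, the product of the empirical marginals estimates the revenue per good of every mechanism from $O(d/\eps^2)$ samples, which is optimal.
\end{abstract}

\section{Introduction}

A seller who has data on past buyers would like to know how much each way of selling would earn. The simplest estimate is the \emph{empirical revenue}: run the mechanism on the sampled valuations and average the payments. As the seller picks her mechanism after seeing the data, she needs these estimates to be accurate for all mechanisms at once. For a single good, this question was settled by \citet{ABGMMY}. Let $V\geq0$ be the buyer's value, let $q(s)=\Pr[V\geq s]$, and let $q_n(s)$ be the corresponding frequency among $n$ independent samples, so that the price $s$ has true revenue $s\,q(s)$ and empirical revenue $s\,q_n(s)$.

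\begin{theorem}[\citealp{ABGMMY}]\label{t:one}
The event $\sup_s|s\,q_n(s)-s\,q(s)|\to0$ has probability $1$ if $\E[V]<\infty$, and probability $0$ otherwise.
\end{theorem}

They also bounded the rate of convergence in terms of higher moments, and asked what happens in richer auction environments and whether other estimators do better. We answer both questions for one buyer and any number $d$ of goods, with no restriction on the mechanisms.

The valuation is now a vector $V\in\R_+^d$ with distribution $\mu$, and we write $|V|=\sum_iV_i$. A mechanism $M$ is a menu, possibly infinite, of priced lotteries over the goods. Let $r(M;\mu)$ be its expected revenue, let $\mu_n$ be the empirical distribution of $n$ independent samples, and let
\[
\eps_n\eqdef\sup_M\bigl|r(M;\mu_n)-r(M;\mu)\bigr|.
\]
One might hope that a finite mean still implies $\eps_n\to0$. However, a menu can now memorize the sample, and even boundedness does not suffice.

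\begin{example}\label{e:circle}
Let an additive buyer have a valuation that is uniform on the quarter of the unit circle in $\R_+^2$. For each sampled valuation $v$, offer at price $1$ the lottery that gives good $i$ with probability $v_i$. Every sampled buyer is willing to pay, and no other buyer on the circle is. Thus $\eps_n\geq1$ for all $n$.
\end{example}

The usual remedy for such overfitting is to limit the complexity of the mechanisms. Our first main result shows that overfitting can persist in the limit for only two reasons: a heavy tail, or mass on a surface of one specific kind. A \emph{tie surface} is a set of the form
\[
\bigl\{v\in\R_+^d:\ \|v\|-\|v\|'=1\bigr\},
\]
where $\|\cdot\|$ and $\|\cdot\|'$ are norms on $\R^d$. It consists of the buyers who are indifferent between choosing for free from one set of lotteries and paying a fee to choose from another. We call $\mu$ \emph{tie-free} if its nonatomic part gives measure zero to every tie surface. Let $T(s)$ be the supremum, over all mechanisms, of the expected revenue collected from the buyers with $|V|\geq s$.

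\begin{theorem}[Zero-one law for all mechanisms]\label{t:law}
Let $\mu$ be any distribution on $\R_+^d$.
\begin{enumerate}
\item If $\mu$ is tie-free and $\E|V|<\infty$, then $\eps_n\to0$ with probability $1$. In every other case, this event has probability $0$.
\item $\eps_n\to0$ in probability if and only if $\mu$ is tie-free and $\lim_{s\to\infty}T(s)=0$.
\end{enumerate}
\end{theorem}

A ray from the origin meets a tie surface at most once. So all distributions are tie-free when $d=1$, and in every dimension so are distributions with a density, discrete distributions, and mixtures of the two. In particular, \emph{a density and a finite mean guarantee uniform convergence over all mechanisms}. For independent goods the condition takes a simple form.

\begin{corollary}\label{c:product}
Let $V_1,\dots,V_d$ be independent with finite means. Then $\eps_n\to0$ almost surely if and only if there are no $i\neq j$ such that $V_i$ has a nonzero atom and $V_j$ is not discrete.
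\end{corollary}

For instance, two goods that are uniform on $[0,1]$ enjoy uniform convergence, and lose it if one of the values is replaced by the constant $1$.

A rate of convergence requires a quantitative form of tie-freeness, since the distribution in Example~\ref{e:circle} can be approximated by densities. Let $\Sigma=\{\theta\in\R_+^d:|\theta|=1\}$. We call $\mu$ \emph{$L$-spread} if, for some probability measure $\nu$ on $\Sigma$,
\[
\mu(A)\leq L\int_\Sigma\int_0^\infty 1_A(s\theta)\,\frac{ds}{s}\,d\nu(\theta)\qquad\text{for all Borel }A\subseteq\R_+^d\setminus\{0\}.
\]
This holds whenever $\ln|V|$ has density at most $L$ given the direction $V/|V|$. For example, an arbitrary valuation becomes $L$-spread when multiplied by an independent factor $e^U$, with $U$ uniform on $[0,1/L]$. Our second main result gives the optimal rate. An \emph{estimator} assigns to each sample and each mechanism $M$ a number $\hat r(M)$, and its \emph{error} is $\sup_M|\hat r(M)-r(M;\mu)|$.

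\begin{theorem}[Optimal rate]\label{t:rate}
Fix $d\geq1$, $k>1$ and $L\geq1$, and let $\mathcal P$ be the family of $L$-spread distributions with $\E|V|^k\leq1$. Set $k_1=2$, $k_d=\frac{2d}{d-1}$ for $d\geq2$, and
\[
\gamma=\min\Bigl\{\frac12,\ \frac1d,\ \frac{2}{d+1}\Bigl(1-\frac1k\Bigr)\Bigr\}.
\]
There are $C,c>0$ such that the following holds for all $n\geq2$.
\begin{enumerate}
\item For every $\mu\in\mathcal P$ we have $\E[\eps_n]\leq Cn^{-\gamma}$. If $d=2$ or $k=k_d$, the bound has an additional factor $\ln^2n$.
\item Every estimator has expected error at least $cn^{-\gamma}$ on some $\mu\in\mathcal P$.
\end{enumerate}
\end{theorem}

Thus the effects of the dimension and of the tail multiply. For example, a bounded second moment leads to about $\eps^{-(d+1)}$ samples. Moreover, regularizing the sample cannot improve the exponent.

The situation is different for independent goods. The empirical revenues remain slow: even for the uniform distribution on $[0,1]^d$ we have $\E[\eps_n]=\Omega(n^{-1/d})$ (Appendix~\ref{app:lower}). Our third main result concerns the product $\hat\mu_n$ of the $d$ empirical marginals, and its error $\hat\eps_n\eqdef\sup_M|r(M;\hat\mu_n)-r(M;\mu)|$.

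\begin{theorem}[Independent goods]\label{t:ind}
Let $V_1,\dots,V_d$ be independent, with densities $f_i$ and with $\E[V_i^k]\leq1$ for some $k>1$. Let $g_i(s)=sf_i(s)$.
\begin{enumerate}
\item If $k\neq2$ and $g_i\leq L$ for all $i$, then $\E[\hat\eps_n]\leq C_k\,d\,n^{-\min\{1/2,\,1-1/k\}}+d^2\sqrt{L/n}$.
\item Let $k>2$ and $I\geq2$. Suppose that each $g_i$ is locally absolutely continuous on $(0,\infty)$, and that the scores $\zeta_i=-g_i'/f_i$ satisfy $\E[\zeta_i(V_i)^2(1+V_i)]\leq I$. Then $\E[\hat\eps_n]\leq C_k\sqrt{Id^3/n}$ for all $n\geq d$.
\item For an additive buyer and $n\geq d$, every estimator has expected error at least $c_k\sqrt{d^3/n}$ on some distribution that satisfies the assumptions of item 2.
\end{enumerate}
\end{theorem}

The quantity $\E[\zeta_i(V_i)^2]$ is the Fisher information of $\ln V_i$, and item 2 applies to exponential, gamma and log-normal values, among others. It says that $O(d/\eps^2)$ samples give an error of $\eps$ per good. The matching lower bound uses only mechanisms that offer one bundle at one price. In this sense, all mechanisms together are no harder to evaluate than single bundle prices.

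\paragraph{An application to revenue maximization.}
A mechanism that maximizes the empirical revenue within some class is within $2\eps_n$ of the best mechanism in that class, and the same holds for $\hat\mu_n$ and $\hat\eps_n$. Our bounds therefore apply to the menu obtained by solving the linear program of the sample, without rounding or regularization. They also bound the generalization error of numerically trained menus of any size \citep{DFNPR}, and they remain valid under arbitrary constraints on what the seller may offer.

\subsection{Related work}

\paragraph{Learning multi-good mechanisms.}
Uniform convergence is known for classes of limited complexity, such as item pricings and lottery menus of bounded length \citep{DHN,MR,BSV,CD}. \citet{DHN} show that unrestricted menus can overfit samples of size polynomial in $d$, and that revenue maximization with correlated goods needs exponentially many samples. For independent bounded goods, \citet{GW} learn a nearly optimal mechanism from polynomially many samples, by rounding the values and controlling only the mechanisms that their algorithm may output. \citet{BCD} make a mechanism robust by modifying it, and \citet{HR} prove that the optimal revenue is continuous in the distribution. These results do not estimate the revenue of an arbitrary, unmodified mechanism. To our knowledge, uniform convergence over all mechanisms has previously been characterized only for $d=1$. For that case, \citet{HKMV} study distribution-dependent rates of revenue maximization.

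\paragraph{Uniform laws in product spaces.}
\citet{CD} and \citet{HMS} obtain uniform estimates for classes that are simple on every axis-parallel line, and we use the same device of replacing one marginal at a time. Their hypothesis fails here: a line such as $\{v_1=1\}$ is a tie surface, and payment functions shatter all of its finite subsets (see the proof of Claim~\ref{cl:ties}). We use instead an inequality on axis-parallel planes, Lemma~\ref{l:plane}.

\paragraph{Glivenko-Cantelli and convexity.}
Theorem~\ref{t:law} is analogous to the Glivenko-Cantelli theorems for convex sets \citep{Rao,EPS}, where the obstruction is nonatomic mass on a convex boundary. Lemma~\ref{l:grid} is related to the theorem of \citet{Zaj}, which covers the singular points of a convex function by graphs of differences of convex functions. Our chaining argument is standard for classes of large entropy \citep{Dudley,BM}. In Appendix~\ref{app:weak} we use the familiar idea of discounting all prices by a common factor \citep[see][]{BBHM,HR}.

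\subsection{Paper organization}
Section~\ref{sec:all} treats general distributions, and proves the first items of Theorems~\ref{t:rate} and~\ref{t:law}. Section~\ref{sec:ind} proves the upper bounds for independent goods, and Section~\ref{sec:disc} discusses what remains open. The appendices contain the chaining argument, the lower bounds, the characterization of convergence in probability, and the proof of Corollary~\ref{c:product}.

\section{Uniform Convergence over All Mechanisms}\label{sec:all}

\subsection{Model}

A buyer with valuation $v\in\R_+^d$ has value $x\cdot v$ for the lottery $x$. The feasible lotteries form a fixed set $X$ with
\[
\{x\in\R_+^d:|x|\leq1\}\subseteq X\subseteq[0,1]^d.
\]
The two extremes are the unit-demand buyer and the additive buyer. The former also covers arbitrary combinatorial valuations, by regarding each bundle as a good.

A \emph{mechanism} $M=(x,p)$ consists of Borel maps $x:\R_+^d\to X$ and $p:\R_+^d\to\R_+$ that are individually rational and truthful:
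\[
u(v)\eqdef x(v)\cdot v-p(v)\ \geq\ \max\bigl\{0,\ x(v')\cdot v-p(v')\bigr\}\qquad\text{for all }v,v'.
\]
Ties may be broken in any way. Note that $0\leq p(v)\leq|v|$. The formula $u(v)=\sup_{v'}(x(v')\cdot v-p(v'))$ extends $u$ to a convex function on $\R^d$ that is nondecreasing and $1$-Lipschitz in each coordinate, and $x(v)$ is a subgradient of $u$ at $v$. For every $s>0$, the \emph{rescaling} $v\mapsto(x(sv),p(sv)/s)$ is again a mechanism.

We write $\mu f=\int f\,d\mu$, so that $r(M;\mu)=\mu p$ and $T(s)=\sup_M\mu(p1_{\{|v|\geq s\}})$. We let $q(s)=\mu\{|v|\geq s\}$, and denote by $\mu_c$ the restriction of $\mu$ to the complement of its set of atoms. Suprema that are not measurable are handled by outer probability and expectation. In this section, $C$ denotes constants that depend only on $d,k,L$.

A \emph{bracket} of size $\eta$ is a set $\{f:f^-\leq f\leq f^+\}$ with $\mu(f^+-f^-)\leq\eta$. We identify sets with their indicators, and use three classical facts.
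\begin{itemize}
\item[(F1)] If a class of bounded functions is covered by finitely many brackets of each positive size, then $\sup_f|\mu_nf-\mu f|\to0$ almost surely \citep[Theorem 19.4]{vdV}.
\item[(F2)] A uniformly bounded, uniformly Lipschitz family of convex functions on $[0,1]^m$ has a $\delta$-net of size $\exp(O(\delta^{-m/2}))$ in the supremum norm \citep{Bron}.
\item[(F3)] If $d=1$ and $J$ is an interval of mass $w$, then $\E\sup_{J'}|(\mu_n-\mu)(J')|=O(\min\{w,\sqrt{w/n}\})$, where $J'$ ranges over subintervals of $J$. This follows from the inequality of \citet{DKW} by conditioning on the number of samples in $J$.
\end{itemize}

\subsection{Reducing mechanisms to pairs of prices}

Let $\cH$ be the family of support functions $h(v)=\sup_{x\in K}x\cdot v$ of nonempty sets $K\subseteq[0,1]^d$. For $t>0$, let $\A_t$ be the family of Borel sets $A\subseteq\R_+^d$ such that
\[
\{h-h'>t\}\subseteq A\subseteq\{h-h'\geq t\}\qquad\text{for some }h,h'\in\cH.
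\]
Such a set consists of the buyers who pay an extra $t$ to choose from one set of lotteries rather than another. The next lemma shows that every payment function is close, \emph{at every point}, to a sum of indicators of such sets.

\begin{lemma}\label{l:grid}
For every mechanism and every $t>0$ there are $A_1,A_2,\ldots\in\A_t$ with
\[
\{p\geq jt\}\subseteq A_j\subseteq\{p>(j-1)t\}.
\]
Consequently, $p_t\eqdef t\sum_{j\geq1}1_{A_j}$ satisfies $|p-p_t|\leq t$.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of the menu $\{(x(v),p(v)):v\in\R_+^d\}$. For $a\geq0$ let
\[
h_a(v)=\sup\{x\cdot v:\ (x,b)\in K,\ b\leq a\}.
\]
Since $p(0)=0$, we have $h_a\in\cH$. Fix $v$. The function $a\mapsto h_a(v)-a$ is concave, because $K$ is convex. It is at most $u(v)$ by truthfulness, and it equals $u(v)$ at $a=p(v)$. Hence it is nondecreasing on $[0,p(v)]$ and nonincreasing on $[p(v),\infty)$. Put $g_j=h_{jt}-h_{(j-1)t}$. Then $p(v)\geq jt$ implies $g_j(v)\geq t$, and $p(v)\leq(j-1)t$ implies $g_j(v)\leq t$. So the sets $A_j=\{g_j>t\}\cup\{p\geq jt\}$ are as required. The number of them that contain $v$ is between $\lfloor p(v)/t\rfloor$ and $\lceil p(v)/t\rceil$.
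\end{proof}

\subsection{The rate of convergence}

We bound separately the contribution of each dyadic range of $|v|$. In the spirit of the submultiplicative bound of \citet{ABGMMY}, the error on a range of mass $w$ scales as a fractional power of $w$. Let $\bar d=\max\{2,d\}$, and let $\Lambda=\ln n$ if $d=2$ and $\Lambda=1$ otherwise.

\begin{lemma}\label{l:shell}
Let $\mu$ be $L$-spread, let $S=\{1\leq|v|<2\}$, and let $w=\mu(S)$. For $n\geq2$,
\[
\E\sup_M\bigl|(\mu_n-\mu)(p1_S)\bigr|\leq C\Lambda\min\bigl\{w,\ w^{1/k_d}\,n^{-1/\bar d}\bigr\}.
\]
\end{lemma}

The proof uses the following chaining bound, which is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{l:chain}
Let $d\geq2$, $B\geq1$ and $\mu(S)=w>0$. Let $\F$ be a class of functions with $|f|\leq1_S$ that, for each $\eta\in(0,1]$, is covered by $\exp(B\eta^{-(d-1)/2})$ brackets of size $\eta w$. Then
\[
\E\sup_{f\in\F}|(\mu_n-\mu)f|\leq Cw\Bigl(\frac{B}{nw}\Bigr)^{\frac{3}{2d+2}}.
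\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:shell}]
Since $0\leq p<2$ on $S$, the left-hand side is at most $4w$. If $d=1$ then $p$ is nondecreasing, so $p1_S=\int_0^21_{S\cap\{p>a\}}\,da$ is a mixture of intervals, and (F3) applies. Now let $d\geq2$ and $w>0$, and set
\[
t_*=n^{-1/d}\,w^{-\frac{d+1}{2d}}.
\]
We must prove the bound $C\Lambda wt_*$, and may assume that $t_*<1$. Let $t_0$ be the power of two in $[t_*,2t_*)$. Take $p_t$ from Lemma~\ref{l:grid} for $t=1,\frac12,\dots,t_0$, and put $p_2=0$. Then
\begin{equation}\label{eq:tele}
p=(p-p_{t_0})+\sum_{t=1,\frac12,\dots,t_0}(p_t-p_{2t}),
\end{equation}
and $|p_t-p_{2t}|\leq3t$ on $S$. Let $\F_t$ be the class of the functions $(p_t-p_{2t})1_S/(3t)$, over all mechanisms.

We construct brackets for $\F_t$. By (F2), the restriction of $\cH-\cH$ to $\Sigma$ has a $2\delta$-net of size $\exp(C\delta^{-(d-1)/2})$. Let $A\in\A_t$ be defined by $h-h'$, and let $g$ be a point of the net within $2\delta$ of $h-h'$. By homogeneity, $g$ determines whether $s\theta\in A$, unless
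\[
\bigl|1/s-g(\theta)/t\bigr|\leq2\delta/t.
\]
For each $\theta\in\Sigma$, these exceptional values of $s\in[1,2)$ have measure at most $8\delta/t$ under $ds/s$. Hence $g$ determines a bracket of size $8L\delta/t$ for $A\cap S$. Only the first $2/t$ of the sets $A_j$ meet $S$. So the functions $p_t1_S$ are covered by $\exp(Ct^{-1}\delta^{-(d-1)/2})$ brackets of size $16L\delta/t$. Doing the same for $2t$, we cover $\F_t$ by $\exp(Ct^{-1}\delta^{-(d-1)/2})$ brackets of size $8L\delta/t^2$.

Taking $\delta=\eta wt^2/(8L)$, we see that Lemma~\ref{l:chain} applies to $\F_t$ with $B=Ct^{-d}w^{-(d-1)/2}$, for which $B/(nw)=C(t_*/t)^d$. By \eqref{eq:tele},
\[
\E\sup_M\bigl|(\mu_n-\mu)(p1_S)\bigr|\leq2t_0w+Cw\sum_{t=1,\frac12,\dots,t_0}t\Bigl(\frac{t_*}{t}\Bigr)^{\frac{3d}{2d+2}}.
\]
If $d\geq3$, the exponent exceeds $1$ and the sum is at most $Ct_*$. If $d=2$, every term equals $t_*$, and there are $O(\ln n)$ terms because $t_*\geq n^{-1/2}$.
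\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}, item 1]
The range $\{2^j\leq|v|<2^{j+1}\}$ has mass at most $\min\{1,2^{-jk}\}$. Both the class of mechanisms and the property of being $L$-spread are invariant under rescaling, so Lemma~\ref{l:shell} gives
\begin{equation}\label{eq:sum}
\E[\eps_n]\leq C\Lambda\Bigl(n^{-1/\bar d}+\sum_{j\geq0}\min\bigl\{2^{j(1-k)},\ 2^{j(1-k/k_d)}n^{-1/\bar d}\bigr\}\Bigr).
\end{equation}
If $k>k_d$, the sum is $O(n^{-1/\bar d})$. Otherwise, note that $(1-1/k_d)\bar d=(d+1)/2$, so the two expressions in the minimum are equal when $2^{-jk}=n^{-2/(d+1)}$. If $k<k_d$, the terms decay geometrically on both sides of this point, and the sum is $O(n^{-\frac{2}{d+1}(1-\frac1k)})$. If $k=k_d$, it is $O(n^{-1/\bar d}\ln n)$.
\end{proof}

For $d=1$ this proof does not use the assumption that $\mu$ is spread.

\subsection{Characterizing convergence in the limit}

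Two claims show that, apart from the tail, tie-freeness is exactly what is needed.

\begin{claim}\label{cl:bounded}
If $\mu$ is tie-free, then for every $R>0$, almost surely $\sup_M|(\mu_n-\mu)(p1_{\{|v|<R\}})|\to0$.
\end{claim}

\begin{proof}
By Lemma~\ref{l:grid}, for every $t>0$ this supremum is at most
\[
2t+t\lceil R/t\rceil\sup_{A\in\A_t}\bigl|(\mu_n-\mu)(A\cap\{|v|<R\})\bigr|.
\]
By (F1), it suffices to cover $\A_t$ by finitely many brackets of size $2\eta$, for each $\eta>0$.

Let $g=h-h'$ with $h,h'\in\cH$. The function $v\mapsto(h(|v_1|,\dots,|v_d|)+\|v\|_1)/t$ is a norm, and likewise for $h'$. Hence $\{g=t\}$ is a tie surface. The sets $\{v:|g(v)-t|\leq\delta|v|\}$ decrease to it as $\delta\downarrow0$, so for some $\delta=\delta(g)>0$ such a set has $\mu_c$-measure at most $\eta$. If $A\in\A_t$ is defined by a function that is within $\delta$ of $g$ on $\Sigma$, then
\[
\{v:g(v)-\delta|v|>t\}\subseteq A\subseteq\{v:g(v)+\delta|v|\geq t\}.
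\]
By Blaschke's selection theorem, $\cH-\cH$ is compact in the supremum norm on $\Sigma$. So finitely many of these brackets cover $\A_t$, and each has size $\eta$ with respect to $\mu_c$. Finally, choose a finite set $F$ that carries all but $\eta$ of the atomic mass of $\mu$, and split each bracket according to $A\cap F$. The resulting brackets have size $2\eta$ with respect to $\mu$.
\end{proof}

\begin{claim}\label{cl:ties}
If $\mu$ is not tie-free, then there is $\eps>0$ such that almost surely $\liminf_n\eps_n\geq\eps$. This holds already for finite menus with a single nonzero price, however ties are broken.
\end{claim}

\begin{proof}
Let $\Gamma=\{\|v\|-\|v\|'=1\}$ have $\mu_c(\Gamma)=\kappa>0$, and let $G=\{\|v\|-\|v\|'\geq1\}$. Let $K\geq1$ bound the absolute values of the coordinates of all subgradients of the two norms. Put $c=1/(4Kd)$ and
\[
a(v)=c\Bigl(\|v\|+\|v\|_2+2K\sum_iv_i\Bigr),\qquad b(v)=c\Bigl(\|v\|'+\|v\|_2+2K\sum_iv_i\Bigr).
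\]
The subgradients of $a$ and $b$ lie in $[0,1/d]^d\subseteq X$, and $G=\{a-b\geq c\}$.

Fix the sample. For each nonzero sample point $v^{(i)}$, let $y_i$ be a subgradient of $a$ at $v^{(i)}$, and let $\tilde a(v)=\max_iy_i\cdot v$ (with $\max\emptyset=-\infty$). Then $\tilde a\leq a$, with equality at these sample points. Because of the Euclidean term, the inequality is strict off the rays through them. Let $z_1,z_2,\ldots$ be dense in the subdifferential of $b$ at $0$, so that $b_m(v)=\max_{l\leq m}z_l\cdot v$ increases to $b(v)$.

Let $M_m$ offer $z_1,\dots,z_m$ for free and each $y_i$ at the price $c_m=c(1-1/m)$. Every sample point in $G$ strictly prefers to pay, so $r(M_m;\mu_n)\geq c_m\mu_n(G)$. On the other hand, all paying buyers lie in $\{\tilde a-b_m\geq c_m\}$. As $m\to\infty$, these sets decrease to $\{\tilde a-b\geq c\}$, which is a subset of $G$ with at most $n$ points in $\Gamma$. Therefore $\limsup_mr(M_m;\mu)\leq c(\mu(G)-\kappa)$, and
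\[
\eps_n\geq c\bigl(\kappa+\mu_n(G)-\mu(G)\bigr).
\]
The right-hand side tends to $c\kappa$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}, item 1]
Suppose that $\mu$ is tie-free and $\E|V|<\infty$. Since $0\leq p(v)\leq|v|$, Claim~\ref{cl:bounded} and the law of large numbers give $\limsup_n\eps_n\leq\E[|V|1_{\{|V|\geq R\}}]$ almost surely, for every integer $R$. Hence $\eps_n\to0$ almost surely. If $\mu$ is not tie-free, apply Claim~\ref{cl:ties}. Finally, offering the lottery $(1/d,\dots,1/d)$ at price $s/d$ yields revenue $s\,q(s)/d$. So if $\E|V|=\infty$, the conclusion follows from Theorem~\ref{t:one} applied to $|V|$.
\end{proof}

\section{Independent Goods}\label{sec:ind}

In this section we prove items 1 and 2 of Theorem~\ref{t:ind}. The probability $x_i$ of receiving good $i$ is monotone in $v_i$, but it may oscillate arbitrarily often as another value $v_j$ varies. The following inequality shows that convexity controls these oscillations once we integrate over $v_i$. Norms of functions refer to Lebesgue measure on $\R_+$.

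\begin{lemma}\label{l:plane}
Let $u:\R^2\to\R$ be convex, and nondecreasing and $1$-Lipschitz in each variable. Let $g\in L^1\cap L^2$, let $\lambda,\lambda'$ be distributions on $\R_+$ with finite means, and let $\Delta(t)=(\lambda'-\lambda)[t,\infty)$. Then
\[
\Bigl|\int\!\!\int_0^\infty\partial_1u(s,t)\,g(s)\,ds\;d(\lambda'-\lambda)(t)\Bigr|\leq\|g\|_2\|\Delta\|_2.
\]
\end{lemma}

\begin{proof}
First let $u$ be smooth with bounded second derivatives. The integral then equals $\iint\partial_{12}u\cdot g(s)\Delta(t)\,ds\,dt$. By convexity, $(\partial_{12}u)^2\leq\partial_{11}u\cdot\partial_{22}u$. By Cauchy-Schwarz, the square of the integral is thus at most
\[
\iint\partial_{11}u\cdot\Delta(t)^2\,ds\,dt\ \cdot\ \iint\partial_{22}u\cdot g(s)^2\,dt\,ds\ \leq\ \|\Delta\|_2^2\,\|g\|_2^2,
\]
since $\int\partial_{11}u\,ds\leq1$ and $\int\partial_{22}u\,dt\leq1$. For general $u$, apply this to its mollifications. By convexity, for \emph{every} $t$ their derivatives in $s$ converge to $\partial_1u(s,t)$ for almost every $s$. Dominated convergence completes the proof.
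\end{proof}

Let $\mu^i$ and $\mu_n^i$ be the true and empirical marginals. The measures $\mu_n^1,\dots,\mu_n^d$ are independent. Let
\[
\Delta_i(s)=(\mu_n^i-\mu^i)[s,\infty),\qquad W_i=\sup_ss|\Delta_i(s)|+2\|\Delta_i\|_1.
\]
We have $W_i\leq4\sum_{j\in\mathbb Z}2^j\sup_{s\geq2^j}|\Delta_i(s)|$. By (F3), its expectation is bounded by the case $d=1$ of the right-hand side of \eqref{eq:sum}. Also, $\E[\Delta_i(s)^2]\leq\Pr[V_i\geq s]/n$ and $\E[V_i]\leq1$. Hence, for $k\neq2$,
\begin{equation}\label{eq:oned}
\E[W_i]\leq C_k\,n^{-\min\{1/2,\,1-1/k\}},\qquad\E\|\Delta_i\|_2\leq n^{-1/2}.
\end{equation}
Let $\lambda^{j,l}=\mu^l$ for $l<j$, and $\lambda^{j,l}=\mu_n^l$ for $l>j$. Given a mechanism with utility $u$ and indices $i\neq j$, define
\[
\Phi_{ij}(g)=\int\partial_iu(v)\,g(v_i)\,dv_i\;d(\mu_n^j-\mu^j)(v_j)\prod_{l\neq i,j}d\lambda^{j,l}(v_l).
\]
Applying Lemma~\ref{l:plane} with the other coordinates fixed gives
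\begin{equation}\label{eq:phi}
|\Phi_{ij}(g)|\leq\|g\|_2\|\Delta_j\|_2.
\end{equation}

\begin{claim}\label{cl:hybrid}
Every mechanism satisfies $\bigl|r(M;\hat\mu_n)-r(M;\mu)-\sum_{i\neq j}\Phi_{ij}(g_i)\bigr|\leq\sum_iW_i$.
\end{claim}

\begin{proof}
Write $p=\sum_iv_ix_i-u$. As $u$ is $1$-Lipschitz in each coordinate, replacing the marginals one at a time gives $|(\hat\mu_n-\mu)u|\leq\sum_i\|\Delta_i\|_1$.

For the term $v_ix_i$, we first replace $\mu_n^i$ by $\mu^i$. When the other coordinates are fixed, $x_i$ is a nondecreasing function of $v_i$ with values in $[0,1]$, and so it is a mixture of indicators of (possibly empty) half-lines. For a closed half-line,
\[
\int_{[s,\infty)}v_i\,d(\mu_n^i-\mu^i)=s\Delta_i(s)+\int_s^\infty\Delta_i,
\]
and open half-lines are limits of closed ones. So this replacement changes the expectation by at most $\sup_ss|\Delta_i(s)|+\|\Delta_i\|_1$. Now $v_i$ has a density, so we may write $\partial_iu$ for $x_i$ and $g_i(v_i)\,dv_i$ for $v_i\,d\mu^i$. We replace the remaining marginals in increasing order. The change at coordinate $j$ is exactly $\Phi_{ij}(g_i)$.
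\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ind}, items 1 and 2]
Under the assumptions of item 1, $\|g_i\|_2^2\leq L\,\E[V_i]\leq L$. The bound follows from Claim~\ref{cl:hybrid}, \eqref{eq:oned} and \eqref{eq:phi}.

For item 2 we exploit cancellation in the sum over $i$. Since $g_i'=0$ almost everywhere on $\{f_i=0\}$, we have $\int|g_i'|=\E|\zeta_i(V_i)|<\infty$. So $g_i$ has limits at $0$ and $\infty$, and both vanish because $\int g_i(s)\,ds/s=1$. Hence $\mu^i\zeta_i=0$ and $g_i(s)=\int_{[s,\infty)}\zeta_i\,d\mu^i$. Define the empirical counterparts
\[
\hat\zeta_i=\zeta_i-\mu_n^i\zeta_i,\qquad\hat g_i(s)=\int_{[s,\infty)}\hat\zeta_i\,d\mu_n^i.
\]
Then
\[
\hat g_i(s)-g_i(s)=(\mu_n^i-\mu^i)(\zeta_i1_{[s,\infty)})-(\mu_n^i\zeta_i)\cdot\mu_n^i[s,\infty).
\]
The expected squared $L^2$ norm of the first term is at most $\E[\zeta_i(V_i)^2V_i]/n\leq I/n$. By Cauchy-Schwarz, the expected $L^2$ norm of the second is at most $\sqrt{I/n}\sqrt{\E[V_i]}$. Thus $\E\|\hat g_i-g_i\|_2\leq2\sqrt{I/n}$. By \eqref{eq:oned}, \eqref{eq:phi} and independence,
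\begin{equation}\label{eq:second}
\E\sup_M\sum_{i>j}\bigl|\Phi_{ij}(g_i)-\Phi_{ij}(\hat g_i)\bigr|\leq d^2\sqrt I/n.
\end{equation}

By Fubini's theorem, $\int\partial_iu\cdot g_i\,dv_i=\int u\,\zeta_i\,d\mu^i$ and $\int\partial_iu\cdot\hat g_i\,dv_i=\int u\,\hat\zeta_i\,d\mu_n^i$. So, for fixed $j$, the following terms are all integrals against the same product measure:
\[
\sum_{i<j}\Phi_{ij}(g_i)+\sum_{i>j}\Phi_{ij}(\hat g_i)=\int\Bigl(\int u\,d(\mu_n^j-\mu^j)\Bigr)\Bigl(\sum_{i<j}\zeta_i(v_i)+\sum_{i>j}\hat\zeta_i(v_i)\Bigr)\prod_{l\neq j}d\lambda^{j,l}.
\]
The first factor has absolute value at most $\|\Delta_j\|_1$. Under this product measure, the second factor is a sum of independent centered variables. Hence the absolute value of the whole expression is at most
\[
\|\Delta_j\|_1\Bigl(\sum_{i<j}\mu^i\zeta_i^2+\sum_{i>j}\mu_n^i\zeta_i^2\Bigr)^{1/2}.
\]
This bound does not depend on the mechanism. Its two factors are independent, so by \eqref{eq:oned} its expectation is at most $C_k\sqrt{dI/n}$. Summing over $j$, and using Claim~\ref{cl:hybrid} and \eqref{eq:second}, we obtain
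\[
\E[\hat\eps_n]\leq C_kd/\sqrt n+C_k\sqrt{Id^3/n}+d^2\sqrt I/n.
\]
For $n\geq d$, each term is $O_k(\sqrt{Id^3/n})$.
\end{proof}

\section{Discussion}\label{sec:disc}

For one buyer, uniform convergence of revenues requires no limit on the complexity of the mechanisms. It is governed by the tail of the distribution and by its mass on tie surfaces.

Two quantitative gaps remain. Theorem~\ref{t:rate} leaves a logarithmic factor undetermined when $d=2$ or $k=k_d$. For independent goods, we do not know whether the optimal bound $\sqrt{d^3/n}$ holds when the densities are merely bounded.

With several independent bidders, the interim allocation and payment rule of each bidder in a Bayesian incentive compatible, individually rational auction with nonnegative payments is a mechanism in our sense. Our upper bounds thus apply to all such interim payment rules simultaneously. They cannot extend to all ex post payment rules. Indeed, take two bidders with independent values uniform on $[0,1]$, and offer the first a price of $1/2$ only when the bid of the second appears in the sample. This auction is truthful and earns nothing, while its empirical revenue tends to $1/4$. It would be interesting to identify the weakest restriction on how bidders affect one another under which a zero-one law holds.

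\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2017)]{ABGMMY}
N.~Alon, M.~Babaioff, Y.~A. Gonczarowski, Y.~Mansour, S.~Moran, and A.~Yehudayoff. Submultiplicative Glivenko-Cantelli and uniform convergence of revenues. In \emph{NIPS}, 2017.

\bibitem[Balcan et~al.(2008)]{BBHM}
M.-F. Balcan, A.~Blum, J.~D. Hartline, and Y.~Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{J. Comput. Syst. Sci.}, 74, 2008.

\bibitem[Balcan et~al.(2018)]{BSV}
M.-F. Balcan, T.~Sandholm, and E.~Vitercik. A general theory of sample complexity for multi-item profit maximization. In \emph{EC}, 2018.

\bibitem[Birg\'e and Massart(1993)]{BM}
L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97, 1993.

\bibitem[Bronshtein(1976)]{Bron}
E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.

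\bibitem[Brustle et~al.(2020)]{BCD}
J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In \emph{EC}, 2020.

\bibitem[Cai and Daskalakis(2017)]{CD}
Y.~Cai and C.~Daskalakis. Learning multi-item auctions with (or without) samples. In \emph{FOCS}, 2017.

\bibitem[Dudley(1982)]{Dudley}
R.~M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. \emph{Z. Wahrsch. Verw. Gebiete}, 61, 1982.

\bibitem[Dughmi et~al.(2014)]{DHN}
S.~Dughmi, L.~Han, and N.~Nisan. Sampling and representation complexity of revenue maximization. In \emph{WINE}, 2014.

\bibitem[D\"utting et~al.(2019)]{DFNPR}
P.~D\"utting, Z.~Feng, H.~Narasimhan, D.~C. Parkes, and S.~S. Ravindranath. Optimal auctions through deep learning. In \emph{ICML}, 2019.

\bibitem[Dvoretzky et~al.(1956)]{DKW}
A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 27, 1956.

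\bibitem[Elker et~al.(1979)]{EPS}
J.~Elker, D.~Pollard, and W.~Stute. Glivenko-Cantelli theorems for classes of convex sets. \emph{Adv. Appl. Probab.}, 11, 1979.

\bibitem[Gonczarowski and Weinberg(2018)]{GW}
Y.~A. Gonczarowski and S.~M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. In \emph{FOCS}, 2018.

\bibitem[Hanneke et~al.(2026)]{HKMV}
S.~Hanneke, A.~Kalavasis, S.~Moran, and G.~Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922, 2026.

\bibitem[Hart and Reny(2017)]{HR}
S.~Hart and P.~J. Reny. The better half of selling separately. arXiv:1712.08973, 2017.

\bibitem[Holzman et~al.(2026)]{HMS}
R.~Holzman, S.~Moran, and A.~Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

\bibitem[Morgenstern and Roughgarden(2016)]{MR}
J.~Morgenstern and T.~Roughgarden. Learning simple auctions. In \emph{COLT}, 2016.

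\bibitem[Ranga~Rao(1962)]{Rao}
R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33, 1962.

\bibitem[Tsybakov(2009)]{Tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Zaj\'i\v{c}ek(1979)]{Zaj}
L.~Zaj\'i\v{c}ek. On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Math. J.}, 29, 1979.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{l:chain}}\label{app:chain}

\begin{proof}
Let $\xi=B/(nw)$. The left-hand side is at most $2w$, so we may assume that $\xi\leq1$. Choose an integer $m\geq0$ with $2^{-m}\leq\xi^{2/(d+1)}<2^{1-m}$, and let $H_i=B2^{i(d-1)/2}$. Truncate all brackets to lie between $-1_S$ and $1_S$. For $f\in\F$ and $0\leq i\leq m$, choose a bracket containing $f$ from the cover with $\eta=2^{-i}$, and let $f_i$ be its lower end. Let $f_{-1}=0$, and let $b$ be the difference between the ends of the $m$th bracket. Since $0\leq f-f_m\leq b$,
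\[
|(\mu_n-\mu)f|\leq\sum_{i=0}^m|(\mu_n-\mu)(f_i-f_{i-1})|+|(\mu_n-\mu)b|+2^{-m}w.
\]
There are at most $e^{2H_i}$ functions $f_i-f_{i-1}$. Each is bounded by $2$ and has second moment at most $6\cdot2^{-i}w$. By the maximal form of Bernstein's inequality \citep[Lemma 19.33]{vdV}, their largest deviation has expectation at most
\[
C\Bigl(\sqrt{2^{-i}wH_i/n}+H_i/n\Bigr)=Cw\Bigl(\sqrt\xi\,2^{i(d-3)/4}+\xi\,2^{i(d-1)/2}\Bigr).
\]
The same bound with $i=m$ holds for the functions $b$. For $d=2$ the total is at most $Cw\sqrt\xi$. For $d\geq3$ it is at most $Cw(m+1)\xi^{2/(d+1)}$. As $m=O(1+\ln(1/\xi))$, both are at most $Cw\,\xi^{3/(2d+2)}$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $D(\mu,\mu')=\sup_M|r(M;\mu)-r(M;\mu')|$, and let $H$ denote Hamming distance.

\begin{lemma}\label{l:assouad}
Let $\mu_\tau$, $\tau\in\{\pm1\}^N$, be distributions with finite means such that $\mathrm{KL}(\mu_\tau\|\mu_{\tau'})\leq\frac1{2n}$ whenever $H(\tau,\tau')=1$. Suppose that $D(\mu_\tau,\mu_{\tau'})\geq A\,(H(\tau,\tau')/N)^b$ for all $\tau,\tau'$, where $b\geq1$. Then every estimator has expected error at least $4^{-b}A/2$ on some $\mu_\tau$.
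\end{lemma}

\begin{proof}
Let $\hat\tau$ minimize $\sup_M|\hat r(M)-r(M;\mu_{\hat\tau})|$. By the triangle inequality, the error on $\mu_\tau$ is at least $D(\mu_{\hat\tau},\mu_\tau)/2$. By Pinsker's inequality, the laws of the sample under neighboring $\tau,\tau'$ are within total variation $1/2$. So Assouad's lemma \citep[Theorem 2.12]{Tsy} gives $\E[H(\hat\tau,\tau)]\geq N/4$ for some $\tau$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}, item 2]
For $v\neq0$ we use the coordinates $y=d\cdot(v_1,\dots,v_{d-1})/|v|$ and $z=1/|v|$. Fix integers $1\leq\ell\leq m$ and let $w=\ell^2/m^2$. Divide the box $\Omega=[0,1]^{d-1}\times[1,1+w]$ into $N=m^{d-1}\ell$ cells, with side $1/m$ in each $y_i$ and side $w/\ell=\sqrt w/m$ in $z$. Fix a smooth nonzero function $\phi$ with compact support in $(0,1)^d$, whose value, gradient and Hessian all have norm at most $1$. For a cell $Q$, let $\phi_Q$ and $\psi_Q$ be the compositions of $\phi$ and $\partial_d\phi$ with the coordinatewise increasing affine map from $Q$ onto $[0,1]^d$. They vanish outside $Q$, and $\int\psi_Q\,dy\,dz=0$.

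\emph{The mechanisms.} For $\sigma\in\{\pm1\}^N$, define on $\Omega$
\[
U_\sigma(y,z)=K+\frac{\|y\|_2^2}{2}+\frac{(z-1)^2}{2w}-2z+\frac1{m^2}\sum_Q\sigma_Q\phi_Q.
\]
In the variables $(y,z/\sqrt w)$, the Hessian of the last term has norm at most $1$ and the Hessian of the rest is the identity. So $U_\sigma$ is convex. Each of its tangent planes has the form $\alpha+\beta\cdot y-\pi z$, where $|\beta_i|\leq2$, $|\alpha-K|\leq C_d$, and, at the point of tangency,
\[
\pi=-\partial_zU_\sigma=2-\frac{z-1}{w}-\frac1\ell\sum_Q\sigma_Q\psi_Q\ \in[0,3].
\]
Multiplying the plane by $|v|$ gives $x\cdot v-\pi$, where $x_i=\alpha+d\beta_i$ for $i<d$ and $x_d=\alpha$. Choose $K=K(d)$ so large that $U_\sigma\geq0$ and all these $x$ lie in $[0,2K]^d$, and let $c=1/(2Kd)$. Let $M_\sigma$ offer the entry $(0,0)$ and all the entries $(cx,c\pi)$, whose lotteries are feasible.

By convexity, we may let each buyer in $\Omega$ choose the plane tangent at his own point. For a buyer outside $\Omega$, the plane tangent at any $e\in\Omega$ is no better than the plane tangent where the segment from $e$ to the buyer leaves $\Omega$. The planes tangent on the boundary of $\Omega$ do not depend on $\sigma$, so we may let all the $M_\sigma$ agree outside $\Omega$. The payments of $M_{-\sigma}$ and $M_\sigma$ then differ by $\frac{2c}{\ell}\sum_Q\sigma_Q\psi_Q$ everywhere. Optimizing over $\sigma$ gives
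\begin{equation}\label{eq:sep}
D(\mu,\mu')\geq\frac c\ell\sum_Q\bigl|(\mu-\mu')\psi_Q\bigr|
\end{equation}
for all $\mu,\mu'$ with finite means.

\emph{The distributions.} Let $0<\kappa\leq1$. Let $\mu_\tau$ have density $\frac14(1+\frac\kappa2\sum_Q\tau_Q\psi_Q)$ on $\Omega$ with respect to $dy\,dz$, and put the remaining mass at $v=0$. As $z\leq2$ on $\Omega$, this distribution is $1$-spread. A cell has volume $w/N=\ell/m^{d+1}$. So for neighboring $\tau,\tau'$ the $\chi^2$-divergence, and hence the KL-divergence, is at most $\kappa^2\ell/(2m^{d+1})$. By \eqref{eq:sep},
\[
D(\mu_\tau,\mu_{\tau'})\geq c_d\,\frac{\kappa w}{\ell}\cdot\frac{H(\tau,\tau')}{N}.
\]
Now multiply all valuations by $w^{-1/k}$. This multiplies $D$ by $w^{-1/k}$. The resulting distributions belong to $\mathcal P$, because $|v|\leq1$ on $\Omega$ and $\Omega$ has mass $w/4$. By Lemma~\ref{l:assouad}, whenever $n\kappa^2\ell\leq m^{d+1}$ we obtain a lower bound of order $\kappa w^{1-1/k}/\ell$. The three choices
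\[
(\ell,m,\kappa)=(1,1,n^{-1/2}),\qquad(\lceil n^{1/d}\rceil,\lceil n^{1/d}\rceil,1),\qquad(1,\lceil n^{1/(d+1)}\rceil,1)
\]
give the three exponents in the definition of $\gamma$.
\end{proof}

Inequality \eqref{eq:sep} also shows that the empirical revenues are slow when $\mu$ is uniform on $[0,1]^d$. Take $\ell=m=\lceil n^{1/d}\rceil$. The density of $\mu$ on $\Omega$ is bounded above and below by positive constants depending on $d$. So for large $n$, each $Y_Q=n(\mu_n-\mu)\psi_Q$ has second moment bounded below and fourth moment bounded above, and H\"older's inequality bounds $\E|Y_Q|$ below. There are at least $n$ cells, so $\E[\eps_n]\geq c_dn^{-1/d}$.

\begin{proof}[Proof of Theorem~\ref{t:ind}, item 3]
Let $\delta=1/(8\sqrt n)$. For $\tau\in\{\pm1\}^d$, let the $V_i$ be independent exponentials with means $a(1+\delta\tau_i)$, where $a=a(k)\leq1/4$ is small enough that $\E[V_i^k]\leq1$. An exponential with mean $\lambda$ has score $s/\lambda-1$ and $\E[\zeta^2(1+V)]=1+3\lambda$, which here is at most $2$. The KL-divergence between neighbors is $\rho-1-\ln\rho\leq(\rho-1)^2\leq9\delta^2\leq\frac1{2n}$, where $\rho$ is the ratio of the two means.

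Let $\tau\neq\tau'$. After exchanging them if needed, the set $J=\{i:\tau_i=1,\ \tau_i'=-1\}$ has size $m\geq H(\tau,\tau')/2$. Offer the bundle $J$ at price $am$. If $G_m$ is a sum of $m$ independent standard exponentials, the two revenues differ by
\[
am\Pr\Bigl[\frac m{1+\delta}\leq G_m\leq\frac m{1-\delta}\Bigr]\geq am\Pr\bigl[m\leq G_m\leq m+\delta m\bigr]\geq c\,a\,\delta\,m^{3/2}.
\]
The last step uses $\delta m\leq\sqrt m$ and the fact that, by Stirling's formula, the density of $G_m$ is at least $c/\sqrt m$ on $[m,m+\sqrt m]$ for an absolute constant $c>0$. Apply Lemma~\ref{l:assouad} with $N=d$ and $b=3/2$.
\end{proof}

\section{Proof of Theorem~\ref{t:law}, Item 2}\label{app:weak}

\begin{proof}
For a mechanism $M$, let $\bar p(v)=u(2v)-2u(v)$. The two truthfulness constraints between $v$ and $2v$ give
\begin{equation}\label{eq:double}
p(v)\leq\bar p(v)\leq p(2v).
\end{equation}

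\emph{Necessity.} Tie-freeness is necessary by Claim~\ref{cl:ties}. Next, fix the sample and a number $F$ that exceeds $|v|$ at all sample points. Given $M$, let $M'$ charge an entry fee $F$ for access to the rescaled mechanism $(x(2v),p(2v)/2)$. A buyer enters if and only if $u(2v)/2\geq F$. No sample point enters, since $u(2v)/2\leq|v|$. By \eqref{eq:double}, every buyer with $p(v)\geq2F$ enters and pays at least $p(v)/2$. So the payment in $M'$ is always at least $\max\{0,p(v)/2-F\}$. Taking the supremum over $M$ gives $\eps_n\geq T(s)/2-Fq(s)$ for every $s$. As $T$ is nonincreasing and $q(s)\to0$, we conclude that $\eps_n\geq\frac12\lim_sT(s)$ for every sample.

\emph{Sufficiency.} Offering $(1/d,\dots,1/d)$ at price $s/d$ shows that $s\,q(s)\leq d\,T(s)$. In particular $nq(n)\to0$, so with probability tending to $1$ all sample points satisfy $|v|<n$. Let $R$ be a power of two such that $\rho\eqdef d\,T(R)\leq1$.

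For a power of two $s\in[R,n]$, the range $S=\{s\leq|v|<2s\}$ has mass at most $\rho/s$. Let $\eta=(s/n)^{1/(d+2)}$, and divide $S$ into at most $C_d\eta^{-d}$ cells of $\ell_1$-diameter at most $\eta s$. The function $\bar p$ is $4$-Lipschitz in $\ell_1$, and takes values in $[0,4s]$ on $S$. Therefore
\[
\bigl|(\mu_n-\mu)(\bar p1_S)\bigr|\leq4\eta s\bigl(\mu_n(S)+\mu(S)\bigr)+4s\sum_Q|\mu_n(Q)-\mu(Q)|.
\]
The right-hand side does not depend on $M$. By Cauchy-Schwarz, its expectation is at most $C_d(\eta\rho+\sqrt{\eta^{-d}\rho s/n})\leq2C_d\sqrt\rho\,\eta$. Let $Y_n$ be the sum of these right-hand sides over $s$. The values of $\eta$ form a geometric sequence bounded by $1$, so $\E[Y_n]=O_d(\sqrt\rho)$, uniformly in $n$.

By \eqref{eq:double} and rescaling, $\mu(\bar p1_{\{|v|\geq R\}})\leq2T(R)$. So when all sample points satisfy $|v|<n$, every mechanism has $\mu_n(p1_{\{|v|\geq R\}})\leq2T(R)+Y_n$. In that case
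\[
\eps_n\leq\sup_M\bigl|(\mu_n-\mu)(p1_{\{|v|<R\}})\bigr|+2T(R)+Y_n.
\]
The first term tends to $0$ by Claim~\ref{cl:bounded}. Apply Markov's inequality to $Y_n$, let $n\to\infty$, and then let $R\to\infty$.
\end{proof}

\section{Proof of Corollary~\ref{c:product}}

\begin{proof}
By Theorem~\ref{t:law}, it suffices to decide when $\mu$ is tie-free. Suppose that $V_i$ has an atom at $a>0$ and that $V_j$ is not discrete, where $j\neq i$. Then $\mu_c\{v_i=a\}>0$, and $\{v_i=a\}$ is the tie surface of the norms $\|v\|_1+|v_i|/a$ and $\|v\|_1$.

Conversely, suppose that there is no such pair. Split each marginal into its atom at $0$, its other atoms, and its nonatomic part, and expand the product. This expresses $\mu_c$ as a finite sum of products of nonatomic measures on coordinate subspaces. It is thus enough to show that a product of nonatomic measures vanishes on $\Gamma=\{g=1\}$, where $g$ is a difference of two norms.

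On each line, a convex function is differentiable outside a countable set. By Fubini's theorem, at almost every point both norms have all their partial derivatives, and so, being convex, they are differentiable there. At such a point $v\in\Gamma$, homogeneity gives $v\cdot\nabla g(v)=1$, so $\partial_ig(v)\neq0$ for some $i$. Hence $v$ is an isolated point of $\Gamma$ on the line through $v$ in direction $i$. Each line has only countably many such points, and Fubini's theorem shows that they form a null set.
\end{proof}

\end{document}
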